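\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\D}{{\rm D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Prob}{Problem}[section]
\newtheorem{Remark}{Remark}[section]

\title{Infinite expected running time of the Euclidean and\\ Riemannian Fletcher-Reeves methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

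\begin{document}
\maketitle

\begin{abstract}
This article studies how many iterations the Fletcher-Reeves conjugate gradient method needs when the objective function is fixed and the initial point is random.
The method is run without restarts and with a safeguarded exact line search, either on a Euclidean space or with parallel translation on a Riemannian manifold.
For a generic function with a saddle point of index one, the expected time to reach a small neighbourhood of the local minimizers is shown to be infinite.
If all critical points below the saddle point are minimizers, reducing the gradient norm to $\eps$ takes at least $\eps^{-1+o(1)}$ iterations on average, whereas $O(\log(1/\eps))$ iterations always suffice with periodic restarts.
The same lower bounds hold for the scaled method of Sato and Iwai, with the orthographic retraction, on the Rayleigh quotient of every symmetric matrix of order $n\ge4$ with simple eigenvalues.
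For this problem an exact monotonicity formula is found.
It rules out superlinear convergence, and it shows that on matrices of rank two a typical run costs $\Theta(n^2)$ iterations per digit without scaling, $\Theta(n)$ with scaling or parallel translation, and $O(1)$ with the projection transport.
\end{abstract}

\section{Introduction}
Fletcher and Reeves \cite{FR} turned the linear conjugate gradient method of Hestenes and Stiefel \cite{HS} into a method for minimizing a general smooth function $f$.
Their search directions are
\begin{equation}
\eta_k=-\grad f(x_k)+\frac{\norm{\grad f(x_k)}^2}{\norm{\grad f(x_{k-1})}^2}\,\eta_{k-1}.\label{FRformula}
\end{equation}
This method needs no restarts to converge globally, in the sense that $\liminf_k\norm{\grad f(x_k)}=0$.
Zoutendijk \cite{Zou} proved this for exact line searches, and Al-Baali \cite{AB} for the strong Wolfe conditions.

On a Riemannian manifold, $\eta_{k-1}$ has to be carried to the tangent space at $x_k$ before \eqref{FRformula} can be used.
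Smith \cite{Smith} employed parallel translation for this purpose, and Absil, Mahony, and Sepulchre \cite{AMS} introduced cheaper vector transports.
Ring and Wirth \cite{RW} obtained global convergence when the transport does not lengthen the search direction.
Sato and Iwai \cite{SI} removed this restriction by scaling a lengthened vector back to its original norm, a device which is now part of the general theory \cite{Sato}.
They tested their method on the Rayleigh quotient, where it outperformed the unscaled one.
In the first of their two experiments it appeared to converge superlinearly, and restarts only slowed it down.
It is natural to ask whether the unrestarted method is efficient as well as convergent.

It has long been known that the method can be slow.
On a convex quadratic function, a wrong initial direction usually leads to linear convergence \cite{CW,Pow76}.
Powell \cite{Pow77} showed that a direction almost orthogonal to the gradient can persist, so that the method jams, and Gilbert and Nocedal \cite{GN} extended his argument to inexact searches and observed jamming numerically.
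Das Gupta, Freund, Sun, and Taylor \cite{DFST} computed worst-case bounds and examples over the strongly convex functions.
These analyses either assume a bad direction or choose the function adversarially.
They do not tell whether the method, started in the standard way on one fixed problem, jams often enough to affect its average cost.

The present article shows that it does, and for generic problems.
Let $f$ be a Morse function with a saddle point of index one.
After almost every small displacement of its minimizers, the expected time to come close to a minimizer is infinite.
If only minimizers lie below the saddle point, the expected time to reach $\norm{\grad f}\le\eps$ is at least $\eps^{-1+o(1)}$ (Thm.~\ref{main}).
This is exponentially larger than the worst-case time of steepest descent, or of the restarted method, on the same function.
To our knowledge, the result is new even on Euclidean spaces.
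For the Rayleigh quotient no displacement is needed, and the second test problem of \cite{SI} is covered (Thm.~\ref{raytail}).
On large matrices of low rank the slowdown occurs with probability close to one, and in rank two we determine its order (Thm.~\ref{lowrank}).
Scaling then saves a factor of the dimension, and a transport which shortens vectors saves another such factor over parallel translation.

Two effects combine to give the infinite expectation.
The first is Powell's: after meeting a gradient of norm $\delta$, the method needs about $\delta^{-2}$ iterations to descend a well.
The second, which is the main step of the proof, is that the method comes within distance $\delta$ of a saddle point of index one with probability at least $\delta^{1+o(1)}$, whatever the dimension and the Hessian.
The reason is that near the saddle point it almost inherits the finite termination of the linear method.
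Slow behaviour under randomness is known for other algorithms, with different causes.
Kostlan's infinite expectation for the power method \cite{Kos} is taken over random matrices, and the slow runs of gradient descent in \cite{Du} use a specially built chain of saddle points.

The rest of the article is arranged as follows.
Section \ref{setup} specifies the algorithm and collects two elementary estimates.
Section \ref{saddle} analyses the method near a saddle point, and Section \ref{average} proves the lower bounds for generic functions.
Section \ref{sphere} treats the Rayleigh quotient with four vector transports.
Section \ref{conclusion} comments on the scope of the results.

\section{Setup for the Fletcher-Reeves method}\label{setup}
\subsection{Algorithm and step size}
Let $M$ be a complete Riemannian manifold of dimension $m\ge2$, and let $f$ be a smooth function on $M$ with compact sublevel sets.
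We write $g_k=\grad f(x_k)$.
Fix $0<c_1<1/2$.
For a descent direction $\eta_k$, put $\phi(\alpha)=f(\Exp_{x_k}(\alpha\eta_k))$ and
\begin{equation}
\alpha_k=\min\left\{\alpha>0\;\middle|\;\phi'(\alpha)=0\ \text{ or }\ \phi(\alpha)=\phi(0)+c_1\alpha\phi'(0)\right\}.\label{step}
\end{equation}
Thus the search stops at the first stationary point, unless the Armijo condition becomes an equality earlier.
The minimum exists because $f$ is bounded below.
The function $\phi$ decreases on $[0,\alpha_k]$, and
\begin{equation}
c_1\phi'(0)\le\phi'(\alpha_k)\le0.\label{curv}
\end{equation}
Hence $\alpha_k$ satisfies the strong Wolfe conditions for every $c_2>c_1$.
The value $c_1=0$, which gives the unsafeguarded exact search, may also be used throughout whenever the minimum exists, as it does on $\mathbb R^m$.
We call the geodesic arc traversed in a step a search arc.

Let $\rho$ be a positive function of the step length, smooth near $0$, with $\rho(0)=1$.

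\begin{algorithm}[H]
\caption{Fletcher-Reeves method with transport factor $\rho$}\label{alg}
\begin{algorithmic}[1]
\STATE Given $x_0\in M$, put $\eta_0=-g_0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Put $x_{k+1}=\Exp_{x_k}(\alpha_k\eta_k)$, with $\alpha_k$ from \eqref{step}.
\STATE With $P_k$ the parallel translation along the search arc, put
\[
\beta_{k+1}=\frac{\norm{g_{k+1}}^2}{\norm{g_k}^2},\qquad
\eta_{k+1}=-g_{k+1}+\beta_{k+1}\,\rho(\alpha_k\norm{\eta_k})\,P_k\eta_k .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

A sequence which reaches a critical point is understood to stay there, with $\eta_k=0$.
The main case is $\rho\equiv1$.
It is the classical method if $M=\mathbb R^m$, and both the unscaled algorithm of \cite{AMS,RW} and the scaled algorithm of \cite{SI} reduce to it when the retraction is $\Exp$.
Other factors $\rho$ will describe other retractions and transports on the sphere.

We measure the running time by
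\[
N_\eps=\inf\{k\mid\norm{g_k}\le\eps\},\qquad T_U=\inf\{k\mid x_k\in U\},\quad U\subset M.
\]
The letters $c$ and $C$ denote positive constants whose values may change from line to line.

\subsection{The method with and without restarts}
The first lemma says that the unrestarted method remembers its smallest gradient.
The computation is the classical one behind \cite{Zou,Pow77,AB}.

\begin{Lemma}\label{memory}
Let $\rho\equiv1$ and $g_k\ne0$. Then
\[
0<-\frac{\langle g_k,\eta_k\rangle}{\norm{\eta_k}}\le2\min_{j\le k}\norm{g_j}.
\]
\end{Lemma}
\begin{proof}
Put $d_j=\eta_j/\norm{g_j}^2$ and $\gamma_j=-\langle g_j,d_j\rangle$.
Then $\gamma_0=1$ and $d_{j+1}=P_jd_j-g_{j+1}/\norm{g_{j+1}}^2$.
By \eqref{curv}, we have $-c_1\gamma_j\le\langle g_{j+1},P_jd_j\rangle\le0$.
Induction gives $1\le\gamma_j\le2$ and $\norm{d_{j+1}}^2\ge\norm{d_j}^2+\norm{g_{j+1}}^{-2}$.
Hence $\norm{d_k}\ge1/\norm{g_j}$ for $j\le k$.
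The quantity to be estimated is $\gamma_k/\norm{d_k}$.
\end{proof}

For comparison, we record a standard estimate for the restarted method.
The period one gives steepest descent.

\begin{Prop}\label{restart}
Let $f$ be a Morse function and $\rho\equiv1$.
If $\beta_k$ is replaced by $0$ periodically, then $N_\eps=O(\log(1/\eps))$ as $\eps\to0$, uniformly for $x_0$ in a compact set.
\end{Prop}
\begin{proof}
All search arcs lie in a fixed compact sublevel set.
Let $L$ bound the Hessian there, and let $V$ be the finite set of critical values taken there.
By \eqref{curv}, a steepest descent step has length at least $\norm{g_k}/(2L)$.
Since $\phi$ decreases, the step lowers $f$ by at least $3\norm{g_k}^2/(8L)$.
Nondegeneracy of the critical points gives $\norm{\grad f}^2\ge c\dist(f,V)$.
So each cycle which starts before $N_\eps$ lowers $f$ by at least $c\max\{\dist(f,V),\eps^2\}$.
A dyadic subdivision covers the range of $f$ by $O(\log(1/\eps))$ intervals $I$, each of length at most $\max\{\dist(I,V),\eps^2\}$.
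Only $O(1)$ of these cycles start in any one interval.
\end{proof}

\section{The method near a saddle point}\label{saddle}
Let $p$ be a nondegenerate critical point of index one.
We use normal coordinates centred at $p$ in which the Hessian $H$ is diagonal, with first entry $-\mu<0$ and the other entries positive.
Points and tangent vectors are identified with their coordinate vectors.
We write $(\cdot,\cdot)$ and $\abs{\cdot}$ for the Euclidean inner product and norm, $e_1$ for the first basis vector, and $x^{(1)}=(x,e_1)$.
We put $G_j=\norm{g_j}^2$, so that $G_j\asymp\abs{x_j}^2$ near $p$.

Fix $0<a<1/5$, let $\eps>0$ be sufficiently small, and put
\begin{equation}
\omega=\eps^a,\qquad K=m\lceil1/a\rceil.\label{param}
\end{equation}
All sequences in this section start in the ball $\abs{x_0}\le2\omega$.
The constants implied by $O$ and $\asymp$ may depend on $a$, but not on $\eps$ or on the sequence.
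The symbol $o$ refers to $\eps\to0$ and is uniform in the same sense.

\subsection{Approximate finite termination}
Let $h$ be the least modulus of an eigenvalue of $H$, and define $\kappa>0$ by $8(h+\mu)\kappa^2=h^3$.

\begin{Def}
A sequence generated by Algorithm \ref{alg} is regular up to $k$ if $x_j\ne0$ and $\abs{\eta_j^{(1)}}\le\kappa\abs{x_j}$ for $0\le j\le k$.
\end{Def}

Let $\Psi:(x_j,\eta_j)\mapsto(x_{j+1},\eta_{j+1})$ denote one iteration.
Its quadratic model is
\begin{equation}
\Psi_0(x,\eta)=\bigl(x+\alpha\eta,\,-H(x+\alpha\eta)+\beta\eta\bigr),\quad
\alpha=-\frac{(Hx,\eta)}{(\eta,H\eta)},\quad
\beta=\frac{\abs{H(x+\alpha\eta)}^2}{\abs{Hx}^2}.\label{model}
\end{equation}
The map $\Psi_0$ is smooth and homogeneous of degree one near each of the cones
\[
\mathcal C_\Lambda=\left\{(x,\eta)\;\middle|\;x\ne0,\ \abs\eta\le\Lambda\abs x,\ -(Hx,\eta)\ge\abs x^2/\Lambda,\ (\eta,H\eta)\ge\abs x^2/\Lambda\right\}.
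\]

\begin{Lemma}\label{onestep}
There is a constant $\Lambda$ with the following property.
If a sequence is regular up to $j\le K$, then $(x_j,\eta_j)\in\mathcal C_\Lambda$, the map $\Psi$ is smooth near this point, and $\D\Psi=\D\Psi_0+O(\omega)$ at this point.
Moreover, $\phi'(\alpha_j)=0$, $\alpha_j\asymp1$, $\abs{x_{j+1}}=O(\abs{x_j})$, $\abs{\eta_{j+1}}\asymp\abs{x_{j+1}}$, and
\begin{align}
x_{j+1}&=x_j+\alpha_j\eta_j+O(\abs{x_j}^2),\label{xrec}\\
\eta_{j+1}&=-Hx_{j+1}+\beta_{j+1}\eta_j+O(\abs{x_{j+1}}^2).\label{etarec}
\end{align}
\end{Lemma}
\begin{proof}
First fix any $\Lambda$ and suppose that $(x_j,\eta_j)\in\mathcal C_\Lambda$, with $t=\abs{x_j}$ small.
Magnify the coordinates by $1/t$.
The function $t^{-2}(f(tX)-f(p))$ and the metric with the coefficients of $M$ at $tX$ extend smoothly to $t=0$, where they become $(X,HX)/2$ and the Euclidean metric.
At $t=0$, the function $\phi$ is a strictly convex quadratic, and $(\phi(\alpha)-\phi(0))/(\alpha\phi'(0))\ge1/2>c_1$ up to its minimizer.
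For small $t$, therefore, \eqref{step} selects the first zero of $\phi'$.
By the implicit function theorem, the magnified iteration depends smoothly on $t$ and on the state, and it equals $\Psi_0$ at $t=0$.
The section $\abs X=1$ of $\mathcal C_\Lambda$ is compact.
This gives $\alpha_j\asymp1$, Eq.~\eqref{xrec}, and $\D\Psi=\D\Psi_0+O(t)$, with constants depending on $\Lambda$.

The transported direction is $\eta_j+O(\abs{x_j}^2)$, and $\beta_{j+1}\asymp\abs{x_{j+1}}^2/\abs{x_j}^2$.
This gives \eqref{etarec} and $\abs{\eta_{j+1}}=O(\abs{x_{j+1}})$.
Since the step is exact, $\langle g_{j+1},\eta_{j+1}\rangle=-G_{j+1}$.
For small $t$ it follows that $\abs{\eta_{j+1}}\ge h\abs{x_{j+1}}/2$ and $-(Hx_{j+1},\eta_{j+1})\ge h^2\abs{x_{j+1}}^2/2$.
If the sequence is regular up to $j+1$, we also have
\[
(\eta_{j+1},H\eta_{j+1})\ge h\abs{\eta_{j+1}}^2-(h+\mu)\bigl(\eta_{j+1}^{(1)}\bigr)^2\ge h^3\abs{x_{j+1}}^2/8.
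\]
The new state then lies in $\mathcal C_{\Lambda'}$, where $\Lambda'$ depends only on $\Lambda$.
The same inequalities place a regular initial state in a fixed cone.
Since $K$ is fixed, induction completes the proof.
\end{proof}

For a restarted method, a gain of a factor $O(\abs{x_0})$ in $m$ steps is the familiar $m$-step quadratic convergence \cite{Coh,Smith}.
We need such a gain to recur without restarts.
To obtain it, we follow the loss of orthogonality, as is done in the rounding error analysis of the Lanczos process \cite{Pai,Gre}.

\begin{Lemma}\label{termination}
If a sequence is regular up to $k-1$, where $k\le K$, then $\abs{x_{i+m}}=O(\omega\abs{x_i})$ whenever $i+m\le k$.
\end{Lemma}
\begin{proof}
Put $\hat g_j=Hx_j$.
By Lemma \ref{onestep}, we have $\abs{x_j}=O(\abs{x_i})=O(\omega)$ for $i\le j\le k$, and $\abs{\hat g_j}^2=G_j+O(\omega G_j)$.
For $j<k$ we also have
\begin{gather}
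\hat g_{j+1}=\hat g_j+\alpha_jH\eta_j+O(\omega\abs{x_j}),\label{grec}\\
(\hat g_{j+1},\eta_j)=O(\omega G_j),\qquad(\hat g_j,\eta_j)=-G_j+O(\omega G_j).\label{exact}
\end{gather}
We prove by induction on $j\le k$ that
\begin{equation}
(\hat g_j,\eta_i),\ (\hat g_j,\hat g_i),\ (\eta_j,H\eta_i)=O(\omega G_i),\qquad i<j.\label{orth}
\end{equation}
Assume this for some $j<k$, and let $i\le j$.
The bound on $(\hat g_{j+1},\eta_i)$ follows from \eqref{exact} if $i=j$, and from \eqref{grec} and the induction hypothesis if $i<j$.
Next, \eqref{etarec} gives
\[
(\hat g_{j+1},\hat g_i)=-(\hat g_{j+1},\eta_i)+\beta_i(\hat g_{j+1},\eta_{i-1})+O(\omega G_i),
\]
where the second term is absent for $i=0$.
This is $O(\omega G_i)$ because $\beta_iG_{i-1}=G_i$.
Finally,
\[
\alpha_i(\eta_{j+1},H\eta_i)=-(\hat g_{j+1},\hat g_{i+1}-\hat g_i)+\beta_{j+1}\alpha_i(\eta_j,H\eta_i)+O(\omega G_i).
\]
For $i<j$, every term is $O(\omega G_i)$.
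For $i=j$, Eqs.~\eqref{grec} and \eqref{exact} give $\alpha_j(\eta_j,H\eta_j)=G_j+O(\omega G_j)$, and the leading terms $-G_{j+1}+\beta_{j+1}G_j$ cancel.
This proves \eqref{orth}.

We may assume that $x_{i+m}\ne0$.
The $m+1$ nonzero vectors $\hat g_i,\ldots,\hat g_{i+m}$ are linearly dependent, so the Gram matrix of their normalizations is not strictly diagonally dominant.
Hence there are $i\le l<j\le i+m$ with $\abs{(\hat g_j,\hat g_l)}\ge\abs{\hat g_j}\abs{\hat g_l}/m$.
By \eqref{orth}, $\abs{x_j}=O(\omega\abs{x_l})$, and the assertion follows.
\end{proof}

\subsection{Sequences which approach the saddle point}
One coordinate of the initial point suffices to keep the sequence regular.
The proof is a shooting argument in the manner of Wa\.zewski \cite{Waz}.

\begin{Lemma}\label{shooting}
For every $z\in\mathbb R^{m-1}$ with $\omega/2\le\abs z\le\omega$, there is $u\in[-\omega,\omega]$ such that the sequence starting at $(u,z)$ satisfies
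\begin{equation}
\abs{x_j^{(1)}}+\abs{\eta_j^{(1)}}=O(\abs{x_j}^2),\qquad 0\le j\le K.\label{flat}
\end{equation}
\end{Lemma}
\begin{proof}
For $x_j\ne0$, put $y_j=x_j^{(1)}/G_j$ and $v_j=\eta_j^{(1)}/G_j$, and let $v_{-1}=0$.
By Lemma \ref{onestep}, there is a constant $C_0$ such that
\begin{align}
\abs{v_j-v_{j-1}-\mu y_j}&\le C_0,\label{sh1}\\
\abs{x_{j+1}^{(1)}/G_j-y_j-\alpha_jv_j}&\le C_0,\qquad\alpha_j\ge1/C_0.\label{sh2}
\end{align}
Here \eqref{sh1} holds if the sequence is regular up to $j-1$ and $x_j\ne0$, and \eqref{sh2} holds if it is regular up to $j$.
Put $V_j=2C_0^2+2C_0(K-j)$.
We say that the sequence exits upward at $j\le K$ if it is regular up to $j-1$, $x_j^{(1)}>0$, and $v_j>V_j$.
It exits downward at $j$ if it is regular up to $j-1$, $x_j^{(1)}<0$, and $v_j<-V_j$.

As long as the sequence has neither exited nor reached $p$, it satisfies
\begin{equation}
\abs{v_j}\le V_0+C_0(j+1).\label{vbound}
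\end{equation}
Indeed, suppose that this holds at all earlier indices $i$.
Then $\eta_i^{(1)}=O(\abs{x_i}^2)$, so for small $\eps$ the sequence is regular up to $j-1$, with strict inequalities.
If $v_j>V_j$ and there is no exit at $j$, then $y_j\le0$, and \eqref{sh1} gives $v_j\le v_{j-1}+C_0$.
The case $v_j<-V_j$ is symmetric.

Let $U_+$ and $U_-$ be the sets of $u\in[-\omega,\omega]$ for which there is an exit and the first exit is upward and downward, respectively.
They are disjoint.
We have $\pm\omega\in U_\pm$, since $\pm v_0\ge c/\omega$ for $u=\pm\omega$.
We claim that both sets are open in $[-\omega,\omega]$.
Let $u\in U_+$ have its first exit at $j$.
By continuity, all nearby sequences exit upward at $j$.
If sequences arbitrarily close to the given one exited downward earlier, the given sequence would satisfy $y_i\le0$ and $v_i\le-V_i$ for some $i<j$.
Then \eqref{sh2} would give $x_{i+1}^{(1)}<0$, and \eqref{sh1} would give $v_{i+1}\le-V_i+C_0<-V_{i+1}$.
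This is a downward exit at $i+1\le j$, a contradiction.
So $U_+$ is open, and likewise $U_-$.

Since the interval is connected, some $u$ belongs to neither set.
For this $u$, Eqs.~\eqref{vbound} and \eqref{sh1} show that $v_j$ and $y_j$ are bounded as long as $x_j\ne0$, which is \eqref{flat}.
\end{proof}

We call a sequence with the properties in Lemma \ref{shooting} a reference sequence, and denote it by $(x_j^*,\eta_j^*)$.

\begin{Prop}\label{perturb}
For every reference sequence there are an index $1\le k\le K$ and positive numbers $b,b'\asymp1$ with the following properties.
First,
\begin{equation}
\abs{x_j^*}>\eps\omega^{-3}\quad(j<k),\qquad\abs{\eta_k^*}\asymp\abs{x_k^*}\le\eps\omega^{-4}.\label{window}
\end{equation}
Second, for any fixed $\Gamma>0$ and for $0\le\zeta\le\Gamma\max\{\eps,\abs{x_k^*}\}$, the sequence starting at $x_0^*+\zeta e_1$ is regular up to $k-1$ and satisfies
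\begin{equation}
x_j=x_j^*+o(\abs{x_j^*})\quad(j<k),\qquad
x_k=x_k^*+\zeta be_1+o(\zeta),\qquad
\eta_k=\eta_k^*+\zeta b'e_1+o(\zeta).\label{expansion}
\end{equation}
\end{Prop}
\begin{proof}
By \eqref{flat} and Lemma \ref{termination}, there is $C_1\ge1$ with $\abs{x_{i+m}^*}\le C_1^m\omega\abs{x_i^*}$ for $i+m\le K$.
In view of \eqref{param}, there is a first index $l\le K$ with $\abs{x_l^*}\le\eps\omega^{-3}$.
Call $k\in\{1,\ldots,l\}$ a drop if $\abs{x_k^*}\le C_1\omega^{1/m}\abs{x_{k-1}^*}$.
Any $m$ consecutive indices in this range contain a drop.
Let $k$ be the last drop, and put $k=0$ if there is none.
Then $l-k<m$, and so $\abs{x_k^*}\le\omega^{-1}\abs{x_l^*}\le\eps\omega^{-4}$.
Since $a<1/5$, this is smaller than $\omega/2$, and hence $k\ge1$.
Together with Lemma \ref{onestep}, this proves \eqref{window}.

Because $k$ is a drop, we have $\zeta=o(\abs{x_j^*})$ for all $j<k$.
We argue by induction on $j<k$, for all admissible $\zeta$ at once.
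If the perturbed sequences are regular up to $j-1$, then $\partial_\zeta(x_j,\eta_j)=O(1)$ by Lemma \ref{onestep}.
Hence $(x_j,\eta_j)=(x_j^*,\eta_j^*)+o(\abs{x_j^*})$, and by \eqref{flat} the sequences are regular up to $j$.

Let $Z_j$ be the state $(x_j^*,\eta_j^*)$ with both first components replaced by zero.
The derivative $\D\Psi_0$ is homogeneous of degree zero, so $\D\Psi(x_j,\eta_j)=\D\Psi_0(Z_j)+o(1)$ for $j<k$.
The coefficients $\alpha$ and $\beta$ in \eqref{model} are unchanged when $x^{(1)}$ and $\eta^{(1)}$ both change sign.
Their derivatives in these two variables therefore vanish at $Z_j$, and
\[
\D\Psi_0(Z_j)[be_1,b'e_1]=\bigl((b+\alpha b')e_1,\ (\mu(b+\alpha b')+\beta b')e_1\bigr),
\]
where $\alpha>0$ and $\beta\ge0$ are bounded.
Since $\partial_\zeta(x_0,\eta_0)=(e_1,\mu e_1)+o(1)$, we obtain $\partial_\zeta(x_k,\eta_k)=(be_1,b'e_1)+o(1)$, with bounded numbers $b\ge1$ and $b'\ge\mu$ which depend only on the reference sequence.
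Integration in $\zeta$ gives \eqref{expansion}.
\end{proof}

\subsection{The probability of a close passage}
\begin{Thm}\label{passage}
There are a constant $c_*>0$, Borel sets $\Omega_\eps$, and numbers $\delta_\eps$ with
\[
\vol\Omega_\eps\ge\eps^{1+o(1)},\qquad\delta_\eps\le\eps^{1-o(1)}\qquad(\eps\to0),
\]
such that for every $x_0\in\Omega_\eps$ there is an index $k$ with the following properties.
\begin{enumerate}
\item The search arcs from $x_0$ to $x_k$ lie within distance $o(1)$ of $p$, and $\norm{g_j}>\eps$ for $j\le k$.
\item $\norm{g_k}\le\delta_\eps$.
\item $f(x_{k+1})\le f(p)-c_*$.
\end{enumerate}
The same $c_*$, $\Omega_\eps$, and $\delta_\eps$ can be used for all functions which agree with $f$ on a given neighbourhood of $p$.
\end{Thm}
\begin{proof}
Fix $a$.
For each $z$ as in Lemma \ref{shooting}, apply Prop.~\ref{perturb} with
\[
\Gamma/2\le\zeta/\max\{\eps,\abs{x_k^*}\}\le\Gamma.
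\]
If the constant $\Gamma\ge2$ is large enough, \eqref{window} and \eqref{expansion} give the first property, together with
\begin{equation}
\norm{g_k}\le C\eps^{1-4a},\qquad(\eta_k,H\eta_k)\le-\mu\abs{\eta_k}^2/2.\label{negative}
\end{equation}
The initial points with these properties form a Borel set.
For each $z$, its slice contains an interval of length at least $\eps$.
By Fubini's theorem, its volume is at least $c\eps^{1+(m-1)a}$.
Letting $a$ tend to zero sufficiently slowly with $\eps$, we obtain $\Omega_\eps$ and $\delta_\eps$.

By \eqref{negative}, the second derivative of $f$ along the unit speed geodesic from $x_k$ in the direction $\eta_k$ is at most $-\mu/4$ on an interval $[0,s_0]$.
Here $s_0>0$ is independent of $a$ and $\eps$, and can be chosen so that this arc stays in the given neighbourhood.
The initial slope is negative, so the search \eqref{step} does not stop on this arc.
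Thus $f(x_{k+1})\le f(x_k)-\mu s_0^2/8$, and we can take $c_*=\mu s_0^2/16$.
\end{proof}

\section{Average-case analysis for generic functions}\label{average}
In this section $\rho\equiv1$, the function $f$ is a Morse function, and $p$ is a critical point of index one.

\subsection{Displacing the minimizers}
After leaving $p$, a sequence might be led almost exactly to a minimizer, for instance by a symmetry.
We remove this coincidence by moving the minimizers slightly.

Let $q_1,\ldots,q_l$ be the local minimizers with $f(q_i)<f(p)$.
Let $W_i$ be the component of $\{f<f(q_i)+\theta\}$ which contains $q_i$.
We choose $\theta>0$ so small that the closures of the $W_i$ are disjoint and do not contain $p$, that each lies in a coordinate chart and contains no other critical point, and that the Hessian of $f$ is positive definite on them.
Let $\chi_i$ be a smooth function with compact support in $W_i$ which equals one near $q_i$.
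For $\tau$ in a small ball $B\subset\mathbb R^m$ about the origin, define
\begin{equation}
f_\tau(x)=\begin{cases}f(x-\chi_i(x)\tau),&x\in W_i,\\ f(x),&x\notin W_1\cup\cdots\cup W_l.\end{cases}\label{ftau}
\end{equation}
If $B$ is small enough, $x\mapsto x-\chi_i(x)\tau$ is a diffeomorphism of $W_i$ which sends $q_i+\tau$ to $q_i$.
Then $f_\tau$ is a Morse function with the same critical values as $f$, and $f_\tau\to f$ in $C^\infty$ as $\tau\to0$.
Each $W_i$ is still a component of a sublevel set.
After shrinking $B$ if necessary, we have on $W_i$, uniformly in $\tau\in B$,
\begin{equation}
\operatorname{Hess}f_\tau\ge c,\qquad f_\tau(x)-f(q_i)\asymp\abs{x-q_i-\tau}^2\asymp\norm{\grad f_\tau(x)}^2.\label{well}
\end{equation}

\subsection{Lower bounds on the running time}
\begin{Thm}\label{main}
Let $x_0$ be a random point whose distribution has a density bounded away from zero near $p$.
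For Lebesgue almost every $\tau\in B$, Algorithm \ref{alg} applied to $f_\tau$ has the following properties.
\begin{enumerate}
\item There is a neighbourhood $U$ of the set of local minimizers of $f_\tau$ such that
\[
\mathbb E\bigl[T_U^{\,s}\bigr]=\infty\qquad\text{for every }s>1/2.
\]
In particular, $\mathbb E[T_U]=\infty$.
\item If every critical point with value less than $f(p)$ is a local minimizer, then, as $\eps\to0$,
\[
\mathbb P\bigl(N_\eps\ge\eps^{-2+o(1)}\bigr)\ge\eps^{1+o(1)},\qquad\text{and hence}\qquad\mathbb E[N_\eps]\ge\eps^{-1+o(1)}.
\]
\end{enumerate}
\end{Thm}
\begin{proof}
Let $S$ be the union of the supports of the $\chi_i$.
Take $\Omega_\eps$, $\delta_\eps$, and $c_*$ from Thm.~\ref{passage}, for a neighbourhood of $p$ disjoint from the $W_i$.
Then $\mathbb P(\Omega_\eps)\ge\eps^{1+o(1)}$.

\emph{Entering a well.}
Let $x_0\in\Omega_\eps$.
The step \eqref{step} depends only on the objective function along the arc actually traversed.
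Hence the sequences for $f$ and $f_\tau$ coincide until a search arc first meets $S$.
Suppose that this happens, at a point of $W_i$.
Let $\gamma(x_0)$ be the piece of that geodesic which runs from this point until it leaves $W_i$.
It does not depend on $\tau$.
Its length is bounded by a constant, since $f$ is bounded and uniformly convex along it.
The function $f_\tau$ decreases along its search arcs.
So the next iterate for $f_\tau$ lies on $\gamma(x_0)$, and all later arcs lie in $W_i$.

For $0<\sigma\le1$, call $x_0$ \emph{$(\tau,\sigma)$-exceptional} if $\gamma(x_0)$ exists and passes within distance $\sigma$ of $q_i+\tau$.
For fixed $x_0$, the set of such $\tau$ lies in a tube of radius $\sigma$ about a curve of bounded length.
Let $\pi_\eps(\tau,\sigma)$ be the conditional probability, given $\Omega_\eps$, that $x_0$ is $(\tau,\sigma)$-exceptional.
Fubini's theorem gives
\begin{equation}
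\int_B\pi_\eps(\tau,\sigma)\,d\tau\le C\sigma^{m-1}.\label{tube}
\end{equation}

\emph{Descending the well.}
Suppose that $\gamma(x_0)$ exists and that $x_0$ is not $(\tau,\sigma)$-exceptional.
By \eqref{well}, the iterate on $\gamma(x_0)$ satisfies $f_\tau-f(q_i)\ge c\sigma^2$.
A gradient of norm at most $\delta_\eps$ has already occurred.
By Lemma \ref{memory}, every later search arc, parametrized by length, starts with a slope in $[-2\delta_\eps,0)$.
Along the arc the slope increases at a rate at least $c$ and remains nonpositive.
The arc therefore has length $O(\delta_\eps)$ and lowers $f_\tau$ by $O(\delta_\eps^2)$.
Using \eqref{well} again, we find a constant $c'>0$ such that
\begin{equation}
\abs{x_j-q_i-\tau}\ge c'\sigma\quad\text{and}\quad\norm{g_j}\ge c'\sigma
\quad\text{for at least }c'\sigma^2\delta_\eps^{-2}\text{ consecutive iterates,}\label{jam}
\end{equation}
beginning with the one on $\gamma(x_0)$.

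\emph{Proof of the first assertion.}
Put $\eps_n=2^{-n}$.
By \eqref{tube} and Fatou's lemma, the set of $\tau$ with $\liminf_n\pi_{\eps_n}(\tau,\sigma)\ge1/2$ has measure at most $2C\sigma^{m-1}$.
Hence for almost every $\tau$ there is $\sigma>0$ such that $\pi_{\eps_n}(\tau,\sigma)<1/2$ for infinitely many $n$.
Fix such $\tau$ and $\sigma$.
About each $q_i+\tau$ take a ball of radius less than $c'\sigma$ contained in $S$.
About each remaining local minimizer take a neighbourhood contained in $\{f_\tau>f(p)-c_*\}$ and disjoint from a fixed small ball about $p$.
Let $U$ be the union of these sets.

For small $\eps$, Thm.~\ref{passage} shows that a sequence starting in $\Omega_\eps$ avoids $U$ until a search arc meets $S$.
If that never happens, then $T_U=\infty$.
Otherwise \eqref{jam} applies, unless $x_0$ is exceptional.
For infinitely many $n$ we thus have
\[
\mathbb E\bigl[T_U^{\,s}\bigr]\ge\tfrac12\,\mathbb P(\Omega_{\eps_n})\bigl(c'\sigma^2\delta_{\eps_n}^{-2}\bigr)^s\ge\eps_n^{1-2s+o(1)}.
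\]
The right-hand side is unbounded if $s>1/2$.

\emph{Proof of the second assertion.}
Put $\sigma_n=n^{-2}$.
By \eqref{tube}, the series $\sum_n\pi_{\eps_n}(\tau,\sigma_n)$ has a finite integral over $B$.
So for almost every $\tau$ we have $\pi_{\eps_n}(\tau,\sigma_n)<1/2$ for all large $n$.
Let $n$ be large, and let $x_0\in\Omega_{\eps_n}$ not be $(\tau,\sigma_n)$-exceptional.
The gradient norm exceeds $\eps_n$ up to the index $k$ of Thm.~\ref{passage}.
After that, and until a search arc meets $S$, the iterates lie in $\{f\le f(p)-c_*\}\setminus S$.
By hypothesis, the gradient is bounded away from zero on this set.
Finally, $c'\sigma_n>\eps_n$, so \eqref{jam} gives
\[
N_{\eps_n}\ge c'n^{-4}\delta_{\eps_n}^{-2}\ge\eps_n^{-2+o(1)}.
\]
This happens with probability at least $\eps_n^{1+o(1)}$.
For $\eps_{n+1}<\eps\le\eps_n$ we have $N_\eps\ge N_{\eps_n}$, and the proof is complete.
\end{proof}

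\section{The Rayleigh quotient on the sphere}\label{sphere}
We now turn to the test problem of \cite{SI}, with the standard metric on the sphere.

\begin{Prob}\label{ray}
Minimize $f(x)=x^TAx$ subject to $x\in S^{n-1}$, where $A$ is symmetric.
\end{Prob}

We may assume that $A=\diag(\lambda_1,\ldots,\lambda_n)$ with $\lambda_1\le\cdots\le\lambda_n$, and we denote the standard basis by $e_1,\ldots,e_n$.
Put $L=\lambda_n-\lambda_1$ and
\[
f_k=f(x_k),\qquad E_k=f_k-\lambda_1,\qquad\Delta_k=f_k-f_{k+1},\qquad r_k=(A-f_kI)x_k=g_k/2.
\]
For $E>0$, let $T(E)=\inf\{k\mid E_k\le E\}$.
We shall use the elementary inequalities
\begin{equation}
E_k(\lambda_2-f_k)\le\abs{r_k}^2\le LE_k.\label{temple}
\end{equation}
They follow from $(A-\lambda_1I)(A-\lambda_2I)\ge0$ and $(A-\lambda_1I)^2\le L(A-\lambda_1I)$.

\subsection{Four vector transports}
Let $\theta$ be the arc length along the great circle from $x_k$ in a descent direction $\eta_k$.
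On this circle $f$ has the form $\text{const}+h_k\sin^2(\theta_k-\theta)$, with $0<h_k\le L$ and $0<\theta_k<\pi/2$.
The exponential map, the retraction $R_x(\xi)=(x+\xi)/\abs{x+\xi}$, and the orthographic retraction $R_x(\xi)=\sqrt{1-\abs\xi^2}\,x+\xi$ of \cite{AM} all follow this circle.
They reach the angle $\theta$ at $\abs\xi=\theta$, $\tan\theta$, and $\sin\theta$, respectively.
For $0<\theta\le\theta_k$, the decrease of $f$ is
\[
h_k\sin\theta\sin(2\theta_k-\theta)=\tfrac12h_k\tan\theta\,\bigl(\sin2\theta_k+\sin(2\theta_k-2\theta)\bigr)\ge\tfrac12h_k\tan\theta\sin2\theta_k,
\]
and the initial slope is $-h_k\sin2\theta_k$.
Hence \eqref{step} always selects the exact minimizer $\theta_k$, and this step satisfies the strong Wolfe conditions for each of the three retractions.

A differentiated retraction multiplies $P_k\eta_k$ by $d\theta/d\abs\xi$, and the orthogonal projection onto the new tangent space multiplies it by $\cos\theta_k$.
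With exact steps, the usual methods are therefore instances of Algorithm \ref{alg} with $\rho(\theta)=\cos^\nu\theta$:
\begin{center}
\begin{tabular}{rl}
\hline
$\nu$&Method\\
\hline
$-1$&unscaled algorithm with the orthographic retraction\\
$0$&scaled algorithm of \cite{SI} with the orthographic retraction; parallel translation\\
$1$&projection transport\\
$2$&differentiated retraction of $(x+\xi)/\abs{x+\xi}$\\
\hline
\end{tabular}
\end{center}
The first two rows are the methods compared in \cite[Section 5.2]{SI}.

\subsection{A monotonicity formula}
Put $\rho_k=\cos^\nu\theta_k$, $d_k=2\eta_k/\abs{g_k}^2$, $w_0=0$, and $w_{k+1}=\rho_kP_kd_k$.
Then
\begin{equation}
d_k=w_k-r_k/\abs{r_k}^2,\qquad w_k\perp x_k,\qquad w_k\perp r_k.\label{dw}
\end{equation}
We define
\begin{equation}
t_k=\abs{r_k}^2\abs{w_k}^2,\qquad J_k=\bigl(\abs{r_k}^2w_k-r_k\bigr)^T(A-f_kI)w_k.\label{Jdef}
\end{equation}
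Thus $t_k$ is the squared tangent of the angle between $\eta_k$ and $-g_k$, and $\abs{r_k}^2\abs{d_k}^2=1+t_k$.
The quantity $J_k=\abs{r_k}^2d_k^T(A-f_kI)w_k$ measures how far two consecutive directions are from being conjugate.
It is a discrete relative of Joachimsthal's integral for the geodesics of a quadric.

\begin{Thm}\label{monotone}
Let $\nu\in\{-1,0,1,2\}$ and $r_k\ne0$. Then
\begin{equation}
J_{k+1}=\rho_k(J_k+\Delta_kt_k)+\frac{1-\cos^{2-\nu}\theta_k}{\sin^2\theta_k}\,\Delta_kt_{k+1}.\label{Jrec}
\end{equation}
In particular, $J_{k+1}-J_k=(f_k-f_{k+1})(t_k+t_{k+1})$ for $\nu=0$. Moreover,
\begin{equation}
(E_k-E_{k+1})J_k\le3L\sqrt{E_kE_{k+1}}.\label{speed}
\end{equation}
\end{Thm}
\begin{proof}
We omit the index $k$ and mark the index $k+1$ by a prime.
Put $v=d/\abs d$ and $u=Pv=-x\sin\theta+v\cos\theta$.
In the orthonormal basis $x',u$ of the search plane, the quadratic form of $A$ is $\diag(f',f'+h)$, and $r'$ is orthogonal to this plane.
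Hence $\Delta=h\sin^2\theta$ and $1=-r^Td=\abs dh\sin\theta\cos\theta$.
It follows that
\begin{equation}
\tan\theta=\Delta\abs d,\qquad x'=(x+\Delta d)\cos\theta,\qquad\Delta\abs d^2=\frac1{h-\Delta}\ge\frac1L.\label{plane}
\end{equation}
By \eqref{dw}, we have $r=\abs r^2(w-d)$, $w^T(A-f'I)x=0$, and $w^Td=\abs w^2$. Therefore
\begin{equation}
r^Tr'=\abs r^2w^T(A-f'I)x'=\Delta\cos\theta\,\abs r^2w^T(A-f'I)d=\Delta\cos\theta\,(J+\Delta t).\label{rr}
\end{equation}
On the other hand, $w'=\rho\abs du$, so that
\begin{equation}
J'=ht'-r'^T(A-f'I)w'.\label{Jt}
\end{equation}
Since $u\sin\theta=x'\cos\theta-x$, Eq.~\eqref{plane} gives $w'=\rho(x'-x/\cos\theta)/\Delta$.
Also, $(A-f'I)x=r+\Delta x$.
Substitution into \eqref{Jt} yields
\[
J'=ht'-\frac{\rho\abs{r'}^2}{\Delta}+\frac{\rho\,r^Tr'}{\Delta\cos\theta}.
\]
We now use \eqref{rr}, $h=\Delta/\sin^2\theta$, and $t'=\rho^2\abs{r'}^2\tan^2\theta/\Delta^2$ to obtain \eqref{Jrec}.

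For \eqref{speed}, note that $\abs r/\cos\theta\le\abs r(1+\Delta\abs d)\le\abs r+\Delta+\Delta\sqrt t$.
By \eqref{rr},
\[
\Delta J+\Delta^2t\le\abs{r'}\bigl(\abs r+\Delta+\Delta\sqrt t\bigr)\le\abs{r'}\bigl(\abs r+\Delta+\abs{r'}/4\bigr)+\Delta^2t.
\]
By \eqref{temple}, we have $\abs{r'}\le\sqrt{LE'}$, and each of $\abs r$, $\Delta$, and $\abs{r'}$ is at most $\sqrt{LE}$.
This proves \eqref{speed}.
\end{proof}

The fraction in \eqref{Jrec} lies in $[0,3/2]$, and it is at least one if $\nu\le0$.
Since $J_0=0$, all the $J_k$ are nonnegative, and for $\nu\le0$ they are nondecreasing.
In that case a single step can limit the rate of convergence for the rest of the run.

\begin{Cor}\label{lower}
Let $\nu\in\{-1,0\}$, and suppose that $r_{j+1}\ne0$ for some $j\ge0$.
Then the algorithm never terminates, and
\begin{equation}
E_{k+1}\ge E_k\exp(-3L/J_{j+1})\quad(k>j),\qquad
J_{j+1}\ge\Delta_jt_{j+1}\ge\frac{\Delta_j^{1-2\nu}\abs{r_{j+1}}^2}{\abs{r_j}^{2-2\nu}}.\label{forever}
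\end{equation}
In particular, $E_k$ does not tend to zero superlinearly unless $x_1$ is already a minimizer.
\end{Cor}
\begin{proof}
Eq.~\eqref{Jrec} gives $J_k\ge J_{j+1}\ge\Delta_jt_{j+1}>0$ for $k>j$, and then \eqref{rr} gives $r_{k+1}\ne0$.
We have $t_{j+1}=\rho_j^2\abs{r_{j+1}}^2\abs{d_j}^2$, where $\abs{d_j}\ge1/\abs{r_j}$ and $\rho_j^2=(1+\Delta_j^2\abs{d_j}^2)^{-\nu}$.
This proves the second part of \eqref{forever}.
The first part follows from \eqref{speed} and the inequality $\log y\le\sqrt y-1/\sqrt y$ for $y=E_k/E_{k+1}\ge1$.
\end{proof}

The same formula gives an upper bound on the error.

\begin{Prop}\label{upper}
Let $\nu\in\{-1,0,1,2\}$, and suppose that $f_1\le\lambda_2-\gamma$ with $\gamma>0$.
There is $c>0$, depending only on $L$ and $\gamma$, such that
\[
E_{k+1}\le\left(1-\frac{c}{1+t_1}\right)E_k,\qquad k\ge1.
\]
\end{Prop}
\begin{proof}
We need only consider the indices with $E_k>0$.
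By the minimax principle, the larger eigenvalue $f_{k+1}+h_k$ on the search plane is at least $\lambda_2$.
Thus $h_k\ge\gamma$ for $k\ge0$, and $h_k-\Delta_k\ge\gamma$ for $k\ge1$.
Eq.~\eqref{Jt} gives $\abs{J_k-h_{k-1}t_k}\le L\sqrt{t_k}$.
Since $J_k\ge0$, it follows that $1+J_k\asymp1+t_k$ for $k\ge1$.

Let $k\ge1$.
By \eqref{plane}, $\tan^2\theta_k\le\Delta_k/\gamma$, so that $\rho_k\le1+C\Delta_k$ and
\[
\Delta_kt_{k+1}=\rho_k^2\abs{r_{k+1}}^2\Delta_k\abs{d_k}^2\le C.
\]
Eq.~\eqref{Jrec} now gives
\[
1+J_{k+1}\le(1+C\Delta_k)(1+J_k)+C\min\{\Delta_k(1+J_{k+1}),1\}.
\]
If $C\Delta_k\le1/2$, we absorb the last term into the left-hand side.
Otherwise we bound it by $2C^2\Delta_k$.
In both cases $1+J_{k+1}\le(1+C'\Delta_k)(1+J_k)$.
Since $\sum_k\Delta_k\le L$, we obtain $1+t_k\le C(1+t_1)$.
Finally, \eqref{plane} and \eqref{temple} give
\[
\Delta_k\ge\frac{\abs{r_k}^2}{L(1+t_k)}\ge\frac{\gamma E_k}{L(1+t_k)},
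\]
which proves the assertion.
\end{proof}

\subsection{Infinite expected running time}
\begin{Thm}\label{raytail}
Let $\lambda_1<\lambda_2<\lambda_3<\lambda_n$ and $\nu\in\{-1,0\}$, and let $x_0$ be uniformly distributed on $S^{n-1}$.
For every tolerance $0<E<\lambda_2-\lambda_1$,
\[
\mathbb P\bigl(T(E)>N\bigr)\ge N^{-\frac1{2-2\nu}-o(1)}\qquad(N\to\infty).
\]
In particular, $\mathbb E[T(E)]=\infty$.
Moreover, $\mathbb E[N_\eps]\ge\eps^{-(1-2\nu)+o(1)}$ as $\eps\to0$.
\end{Thm}
\begin{proof}
We apply Section \ref{saddle} at $p=e_2$, with $m=n-1$, coordinate axes $e_1,e_3,\ldots,e_n$, and a fixed $a$.
The entries of $H$ are $2(\lambda_i-\lambda_2)$ for $i\ne2$.
Consider those $z$ with $\omega/2\le\abs z\le\omega$ whose components along $e_3$ and $e_n$ both have modulus at least $\abs z/2$.
They form a set of volume $c\omega^{n-2}$.
The sequence starting at $(0,z)$ and its search directions stay orthogonal to $e_1$, so it is a reference sequence.

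We first show that this sequence does not approach $p$ too abruptly.
By \eqref{xrec}, we have $x_1^*=(I-\alpha_0H)x_0^*+O(\omega^2)$ in coordinates.
Since $\lambda_3\ne\lambda_n$, our choice of $z$ gives $\abs{x_1^*}\ge c\omega$.
Apply Thm.~\ref{monotone} to the restriction of $A$ to $e_1^\perp$.
The error for the restricted problem is $f(x_j^*)-\lambda_2\asymp\abs{x_j^*}^2$.
For $j\ge1$, Eqs.~\eqref{Jrec} and \eqref{plane} give $J_j\ge\Delta_0t_1\ge\abs{r_1}^2/L\ge c\omega^2$.
Hence \eqref{speed} yields $\abs{x_{j+1}^*}\ge c\omega^2\abs{x_j^*}$, and this also holds for $j=0$.
For the index $k$ of Prop.~\ref{perturb}, we conclude that
\begin{equation}
c\eps\omega^{-1}\le\abs{x_k^*}\le\eps\omega^{-4}.\label{twosided}
\end{equation}

Fix $\lambda_1+E<\ell_1<\ell_2<\lambda_2$.
The coordinate vector $\eta_k^*$ lies in the span of $e_3,\ldots,e_n$, so its Rayleigh quotient $\lambda^*$ lies in $[\lambda_3,\lambda_n]$.
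The numbers $y>0$ for which
\[
\ell(y):=\frac{\lambda^*+y^2\lambda_1}{1+y^2}\in[\ell_1,\ell_2]
\]
form an interval whose endpoints and length are bounded above and below by positive constants.
For such $y$, take $\zeta=y\abs{\eta_k^*}/b'$ in Prop.~\ref{perturb}.
By \eqref{twosided}, these $\zeta$ fill an interval of length at least $\eps$.
By \eqref{expansion}, the distance from $x_k$ to $p$ is comparable to $\abs{x_k^*}$, and the Rayleigh quotient of $\eta_k$ is $\ell(y)+o(1)$.
In particular, $\norm{g_j}>\eps$ for $j\le k$, and $\abs{r_k}=O(\eps^{1-4a})$.

Since $x_k$ tends to the eigenvector $e_2$, the quadratic form of $A$ on the next search plane is $\diag(\lambda_2,\ell(y))+o(1)$.
Thus $f_{k+1}=\ell(y)+o(1)$.
It follows that $\Delta_k\ge c$ and $\log(E_{k+1}/E)\ge c$, and \eqref{temple} gives $\abs{r_{k+1}}\ge c$.
Cor.~\ref{lower} now shows that
\[
T(E)\ge cJ_{k+1}\ge c\,\eps^{-(2-2\nu)(1-4a)}.
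\]
The same bound holds for $N_\eps$, because \eqref{temple} keeps the gradient away from zero for $k<j<T(E)$.
By Fubini's theorem, these bounds hold with probability at least $c\eps^{1+(n-2)a}$, for all small $\eps$.
Since $a$ can be taken arbitrarily small, the theorem follows.
\end{proof}

The matrix $A=\diag(1,\ldots,100)/100$ used in \cite[Section 5.2]{SI} satisfies the hypothesis.
For the scaled algorithm the bounds are $N^{-1/2-o(1)}$ and $\eps^{-1+o(1)}$.
For the unscaled one they are $N^{-1/4-o(1)}$ and $\eps^{-3+o(1)}$.

\begin{Remark}
For steepest descent, $T(E)$ has a geometric tail.
Indeed, \eqref{plane} with $d_k=-r_k/\abs{r_k}^2$ gives $x_{k+1}^{(1)}=(1+\Delta_kE_k/\abs{r_k}^2)\,x_k^{(1)}\cos\theta_k$, together with $\cos^{-2}\theta_k\le1+\Delta_kE_k/\abs{r_k}^2$ and $\Delta_k\ge\abs{r_k}^2/L$.
So $(x_k^{(1)})^2$ is multiplied by at least $1+E_k/L$ in each step, and $T(E)>N$ forces $(x_0^{(1)})^2\le(1+E/L)^{-N}$.
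\end{Remark}

\subsection{Matrices of low rank}
The preceding lower bounds come from rare initial points.
For a large matrix of low rank, however, most points of the sphere have a small gradient, and slow runs become typical.

\begin{Thm}\label{lowrank}
Fix $l\ge2$ and $\lambda_1<\lambda_2\le\cdots\le\lambda_l<0$.
Let $A=\diag(\lambda_1,\ldots,\lambda_l,0,\ldots,0)$ have order $n$, and let $x_0$ be uniformly distributed on $S^{n-1}$.
For every $\sigma>0$ there are constants $c,C>0$ such that, for all large $n$, the following statements hold with probability at least $1-\sigma$, simultaneously for all $0<E<c$.
\begin{enumerate}
\item If $\nu\in\{-1,0\}$, then $T(E)\ge c\,n^{1-\nu}\log(1/E)$.
\item If $l=2$ and $\nu\in\{-1,0,1,2\}$, then $T(E)\le C\max\{1,n^{1-\nu}\}\log(1/E)$.
\end{enumerate}
\end{Thm}
\begin{proof}
The first $l$ coordinates of $\sqrt n\,x_0$ converge in distribution to independent standard normal variables.
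So there is $C_0$ such that, for large $n$, their moduli all lie in $[1/C_0,C_0]$ with probability at least $1-\sigma$.
We work on this event, with constants independent of $n$.

We have $f_0=O(1/n)$ and $\abs{r_0}\asymp n^{-1/2}$.
The first unit search direction is $v=-Ax_0/\abs{Ax_0}+O(n^{-1/2})$, and $v^TAv\le\lambda_l+o(1)$.
Hence $\Delta_0\asymp1$.
By \eqref{plane}, $\tan\theta_0\asymp\sqrt n$, and so $x_1=v+O(n^{-1/2})$.
The first two coordinates of $x_1$ are thus bounded away from zero.
Since $\lambda_1\ne\lambda_2$, we get $E_1\asymp1$ and $\abs{r_1}\asymp1$. Consequently,
\[
t_1=\frac{\abs{r_1}^2}{\abs{r_0}^2}\cos^{2\nu}\theta_0\asymp n^{1-\nu}.
\]
The first assertion follows from Cor.~\ref{lower} with $j=0$.
If $l=2$, then $x_1$ is within $O(n^{-1/2})$ of the plane spanned by $e_1$ and $e_2$, so that $f_1\le\lambda_2-c$.
The second assertion follows from Prop.~\ref{upper}.
\end{proof}

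For $A=\diag(-2,-1,0,\ldots,0)$, for example, each digit of accuracy costs $\Theta(n^2)$ iterations with the unscaled orthographic transport and $\Theta(n)$ with the scaled one or with parallel translation.
It costs $O(1)$ iterations with either of the two shortening transports.
The Hessian at the minimizer has condition number two for every $n\ge3$.

\section{Concluding Remarks}\label{conclusion}
The global convergence of the unrestarted Fletcher-Reeves method does not make it efficient on average.
The method passes close to a saddle point of index one with a comparatively large probability, and an isometric transport preserves the memory of the small gradient met there.
For generic functions with such a saddle point, and for the symmetric eigenvalue problem, the expected time to approach a minimizer is then infinite.
Periodic restarts restore a logarithmic bound on $N_\eps$.
Whenever all steps are exact, as in Section \ref{sphere}, the Dai-Yuan and conjugate descent coefficients \cite{Sato} coincide with the Fletcher-Reeves coefficient, so the results apply to them as well.

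Thm.~\ref{lowrank} proves, on a family of eigenvalue problems, the advantage of scaling which Sato and Iwai observed numerically.
It also shows that parallel translation is not always the transport to imitate, since a transport which shortens vectors can be faster by a factor of the dimension.

Some questions are left open.
The exponents in Thms.~\ref{main} and \ref{raytail} are proved only as lower bounds, and the $o(1)$ terms depend on the problem and its dimension.
The proofs concern the step size \eqref{step}, and do not cover every line search satisfying the strong Wolfe conditions.
We also do not know whether the two shortening transports give a finite expected running time for Problem \ref{ray} with a general matrix.

\end{document}
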